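# A Direct Derivation of Kullback–Leibler Conjugate Priors for Linear Submodels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conjugate $g$-prior for a linear model induces, by Kullback–Leibler projection, a nonconjugate prior on each submodel. Consonni and Veronese (2008) identified the nearest conjugate prior, exactly when the omitted coefficients have prior mean zero and approximately otherwise. We give a short, self-contained proof. One orthogonal decomposition writes the divergence as three nonnegative terms plus a convex function of one variable, and the minimizer can then be read off for every prior mean. The required moments all come from one Laplace transform. We also obtain existence and uniqueness, bound the errors in the approximate formulas, and correct a sign in their statement.

**Key words and phrases:** Compatible prior, conjugate approximation, $g$-prior, Kullback–Leibler projection, variable selection.

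## 1. Introduction

Bayes factors depend on the priors given to the competing models, so it is often desirable to derive all of these priors from a single one. Dawid and Lauritzen (2001) compare several ways of doing so. One of them, due to McCulloch and Rossi (1992), sends each distribution of the full model to its Kullback–Leibler (KL) projection on the submodel and carries the prior along. Related uses of the projection appear in Goutis and Robert (1998) and Piironen and Vehtari (2017).

In the linear model this operation destroys conjugacy. Consonni and Veronese (2008), henceforth CV, therefore replace the projected prior by the nearest conjugate one. Its hyperparameters are the subject of their main technical result, the last proposition of their Section 4.1.3. Their proof, the only one known to us, starts from a moment-matching theorem of Consonni, Gutiérrez-Peña and Veronese (2008). It solves four coupled equations, using independence criteria for quadratic forms, the inverse of a partitioned matrix and noncentral chi-squared moments. Moment equations of this type are also studied by So (2024).

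We compute the divergence itself, as one does with a log-likelihood when fitting a normal or gamma distribution. The independence that makes this work was already used by CV, conditionally on the variance. Our simplification is to apply it once, before minimizing, so that no system of moment equations arises. We also use the classical integrals of a Laplace transform for inverse and logarithmic moments; see Cressie et al. (1981) and Merhav and Sason (2020).

Section 2 describes the projection and states the results. Section 3 examines the approximate formulas in two examples, and Section 4 compares the two proofs. The propositions are proved in the Appendix.

## 2. Linear Models

The full model is $y\sim \mathrm N(X\beta,\sigma^2I)$, where $X$ is $n\times p$ of rank $p$. Its prior $\pi$, denoted by $\mathrm{gNIGa}(b,g,d,a)$, is

$$
\beta\mid\sigma^2\sim \mathrm N\big(b,\,g\sigma^2(X^TX)^{-1}\big),\qquad a/\sigma^2\sim\chi^2_d ,
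$$

with $g,d,a>0$. All expectations refer to $\pi$.

Split $X=(X_k,X_{\setminus k})$, where $X_k$ has $p_k$ columns and $1\le p_k<p$, and split $\beta$ and $b$ accordingly. The submodel is $y\sim \mathrm N(X_k\beta_k^*,\sigma_k^2I)$, and its gNIGa priors are defined with $X_k$ in place of $X$. Let $P$ and $P_k$ be the orthogonal projections on the column spaces of $X$ and $X_k$.

Two functions on $(0,\infty)$ will be used:

$$
\ell(x)=x-1-\log x,\qquad \varphi(x)=\psi(x/2)-\log(x/2),
$$

where $\psi=\Gamma'/\Gamma$. The first is nonnegative and vanishes only at $1$. For the second, recall the classical formula (Olver et al., 2010, Section 5.9)

$$
\log x-\psi(x)=\int_0^\infty\Big(\frac1{1-e^{-t}}-\frac1t\Big)e^{-xt}\,dt .
$$

The factor in parentheses lies in $(1/2,1)$. Hence $-2/x<\varphi(x)<-1/x$, and $\varphi$ increases strictly from $-\infty$ to $0$.

### 2.1 Kullback–Leibler Projection

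Define

$$
\beta_k^\perp=(X_k^TX_k)^{-1}X_k^TX\beta,\qquad
Q_k(\beta)=\tfrac1n\|(I-P_k)X\beta\|^2,\qquad
\sigma_k^{2\perp}=\sigma^2+Q_k(\beta).
$$

By Pythagoras' theorem, twice the KL-divergence from the full model to the submodel is

$$
n\log\frac{\sigma_k^2}{\sigma^2}-n+\frac{n\sigma^2+\|X\beta-X_k\beta_k^*\|^2}{\sigma_k^2}
=\frac{\|X_k(\beta_k^*-\beta_k^\perp)\|^2}{\sigma_k^2}
+n\,\ell\Big(\frac{\sigma_k^{2\perp}}{\sigma_k^2}\Big)+n\log\frac{\sigma_k^{2\perp}}{\sigma^2}.
$$

Thus $(\beta_k^\perp,\sigma_k^{2\perp})$ is the KL-projection of $(\beta,\sigma^2)$. Denote its distribution by $\pi^\perp$, and put

$$
S=\sigma_k^{2\perp}/\sigma^2,\qquad R=1/S,\qquad m=(X_k^TX_k)^{-1}X_k^TXb .
$$

Note that $S\ge1$. The variable $R$ is the $R_k(\beta,\sigma^2)$ of CV.

**Lemma 1.** *The prior can be realized with a vector $Z\sim\mathrm N(0,I_n)$, independent of $\sigma$, so that*

$$
X_k\beta_k^\perp=X_km+\sqrt g\,\sigma P_kZ,\qquad
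S=1+\tfrac1n\big\|(P-P_k)(Xb/\sigma+\sqrt g\,Z)\big\|^2. \tag{1}
$$

*In particular, $P_kZ$ is independent of $(\sigma,S)$. If $b_{\setminus k}=0$, then $S$ is independent of $\sigma$.*

*Proof.* Take $\beta=b+\sqrt g\,\sigma(X^TX)^{-1}X^TZ$, so that $X\beta=P(Xb+\sqrt g\,\sigma Z)$. Applying $P_k$ and $I-P_k$ gives (1). The vectors $P_kZ$ and $(P-P_k)Z$ are projections of $Z$ on orthogonal subspaces, so they are independent. Finally, $b_{\setminus k}=0$ gives $(P-P_k)Xb=0$. ∎

### 2.2 The Conjugate Approximation

The *KL-conjugate approximation* is the gNIGa prior $\tilde\pi$ for the submodel that minimizes $KL(\pi^\perp,\tilde\pi)=\int\pi^\perp\log(\pi^\perp/\tilde\pi)$.

**Proposition 2.** *For every $b$, the KL-conjugate approximation exists and is unique. Its hyperparameters are the unique solution of*

$$
b_k^{\rm KL}=m=b_k+(X_k^TX_k)^{-1}X_k^TX_{\setminus k}b_{\setminus k}, \tag{2}
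$$

$$
g_k^{\rm KL}=gE(R),\qquad a_k^{\rm KL}=d_k^{\rm KL}\,\frac ad\,\frac{c}{E(R)}, \tag{3}
$$

$$
\varphi(d_k^{\rm KL})=\varphi(d)+E(\log R)-\log E(R)+\log c, \tag{4}
$$

*where $c=E(\sigma^{-2})E(R)/E(\sigma^{-2}R)$. If $b_{\setminus k}=0$, then $c=1$.*

The proof is in the Appendix.

With $c=1$, equations (2)–(4) are CV's system for $b_{\setminus k}=0$. For $b_{\setminus k}\ne0$, CV give an approximate system in terms of $\mu=E(S)$ and $v=\operatorname{Var}(S)$. Write

$$
r=p-p_k,\qquad h=g/n,\qquad \theta=Q_k(b)/a .
$$

Lemma A.1 evaluates all the expectations in Proposition 2 and shows that

$$
\mu=1+rh+d\theta,\qquad v=2rh^2+2d\theta(\theta+2h). \tag{5}
$$

The next result gives CV's approximate system, with explicit remainders.

**Proposition 3.** *For every $b$,*

$$
g_k^{\rm KL}=\frac g\mu\,(1+\varepsilon_1),\qquad
a_k^{\rm KL}=d_k^{\rm KL}\,\frac ad\,\mu\,\frac{c}{1+\varepsilon_1}, \tag{6}
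$$

$$
\varphi(d_k^{\rm KL})=\varphi(d)-\frac{v}{2\mu^2}+\log c+\varepsilon_2, \tag{7}
$$

*where, with $d_0=\min(1,d)$,*

$$
1\le c\le1+2\theta,\qquad 0\le\varepsilon_1\le\frac v\mu,\qquad
|\varepsilon_2|\le\frac{9\,v^{3/2}}{\mu^2\sqrt{d_0}} .
$$

The proof is in the Appendix.

CV's formulas result from putting $c=1$ and $\varepsilon_1=\varepsilon_2=0$, with one discrepancy. Their statement has $+v/(2\mu^2)$ in (7), whereas their proof ends with $-v/(2\mu^2)$. The printed version follows from (7) if the error bound is enlarged by $v/\mu^2$. Section 3.1 shows that only the minus sign gives the correct leading term.

## 3. Examples

### 3.1 A Small Lack of Fit

Fix $d$ and $r$, and let $h\to0$ with $\theta=h^3$, so that $b_{\setminus k}\neq0$. By (5), $\mu=1+O(h)$ and $v=2rh^2+O(h^4)$. Proposition 3 gives

$$
\varphi(d_k^{\rm KL})-\varphi(d)=-rh^2+O(h^3).
$$

The difference is therefore asymptotic to $-v/(2\mu^2)$.

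### 3.2 A Large Lack of Fit

Fix $X,g,d,a$ and let $q=Q_k(b)\to\infty$. By (1), $U=q/\sigma_k^{2\perp}\to1$ almost surely. For $q\ge1$, the triangle and Cauchy–Schwarz inequalities give

$$
U\le1+h\|Z\|^2,\qquad 1/U\le\sigma^2+(1+\sigma\sqrt h\,\|Z\|)^2 .
$$

Equation (4) can be written as $\varphi(d_k^{\rm KL})=E(\log U)-\log E(U)$. This tends to $0$ by dominated convergence, so $d_k^{\rm KL}\to\infty$.

On the other hand, $\varphi(d)\pm v/(2\mu^2)\to\varphi(d)\pm1/d<0$. With either sign, the solution of the approximate equation has a finite limit. The approximation thus cannot be uniform in $b$, and for large $\theta$ the exact system should be used.

## 4. Discussion

The derivation of the hyperparameters rests on one expected squared distance, formula (8) below. It replaces CV's separate treatment of the linear and quadratic moment equations. Because (9) displays the global minimum, the moment-matching theorem is not needed, and the two cases for $b_{\setminus k}$ are handled together. Working with $X\beta$ instead of $\beta$ removes the partitioned inverse and the independence criteria for quadratic forms.

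The estimates in Proposition 3 are an addition, since CV use the delta method without bounding its error. The approximation can also be avoided altogether: Lemma A.1 reduces the exact system to three one-dimensional integrals and one monotone equation.

CV also report, without proof, that $d_k^{\rm KL}<d$. For $b_{\setminus k}=0$ this follows from (4) and Jensen's inequality. Section 3.2 shows that it can fail for the exact minimizer when $b_{\setminus k}\ne0$.

## Appendix

**Proof of Proposition 2.** Put $\tau=1/\sigma_k^{2\perp}=R/\sigma^2$. Since $\tau\le\sigma^{-2}$ and $|\log\tau|\le|\log\sigma^2|+S$, both $\tau$ and $\log\tau$ are integrable. As $\tau$ is not constant, Jensen's inequality gives

$$
J=\log E(\tau)-E(\log\tau)>0 .
$$

Let $\tilde\pi=\mathrm{gNIGa}(\tilde b,\tilde g,\tilde d,\tilde a)$. Up to integrable terms free of the hyperparameters, $-2\log\tilde\pi(\beta_k^\perp,\sigma_k^{2\perp})$ equals

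$$
p_k\log\tilde g+\frac{\tau}{\tilde g}\|X_k(\beta_k^\perp-\tilde b)\|^2
+\tilde a\tau-\tilde d\log(\tilde a\tau/2)+2\log\Gamma(\tilde d/2).
$$

By Lemma 1, $P_kZ$ is independent of $(\sigma,\tau)$. It has mean zero and $E\|P_kZ\|^2=p_k$, so (1) yields

$$
E\big[\tau\|X_k(\beta_k^\perp-\tilde b)\|^2\big]=E(\tau)\|X_k(m-\tilde b)\|^2+p_k\,gE(R). \tag{8}
$$

Taking expectations therefore gives

$$
2KL(\pi^\perp,\tilde\pi)=C+\frac{E(\tau)}{\tilde g}\|X_k(m-\tilde b)\|^2
+p_k\,\ell\Big(\frac{gE(R)}{\tilde g}\Big)
+\tilde d\,\ell\Big(\frac{\tilde aE(\tau)}{\tilde d}\Big)+F(\tilde d), \tag{9}
$$

where $C$ does not depend on $\tilde\pi$ and

$$
F(x)=2\log\Gamma(x/2)+x\{1+J-\log(x/2)\}.
$$

For each $\tilde d$, the three middle terms of (9) are nonnegative, and they vanish together exactly when

$$
\tilde b=m,\qquad \tilde g=gE(R),\qquad \tilde a=\tilde d/E(\tau).
$$

Also, $F'=\varphi+J$ increases strictly from $-\infty$ to $J>0$. Hence $F$ has a unique minimizer, given by $\varphi(\tilde d)=-J$. These four conditions are (2)–(4), because

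$$
E(\tau)=\frac da\,\frac{E(R)}c,\qquad E(\log\tau)=\psi(d/2)-\log(a/2)+E(\log R).
$$

If $b_{\setminus k}=0$, then $c=1$ by Lemma 1.

It remains to check that $C$ is finite, for which it suffices that $\pi^\perp$ have a bounded density. Maximizing over $\sigma^2$ bounds $\pi(\beta,\sigma^2)$ by a constant multiple of $(1+\|\beta_{\setminus k}\|^2)^{-(d+p+2)/2}$. For fixed $\beta_{\setminus k}$, the projection is a translation of $(\beta_k,\sigma^2)$. The density of $\pi^\perp$ is thus at most the integral of this bound over $\beta_{\setminus k}$, which is finite. ∎

**Lemma A.1.** *For $t\ge0$, let*

$$
L_d(t)=e^{-t}(1+2ht)^{(d-r)/2}\{1+2(h+\theta)t\}^{-d/2}.
$$

*Then $E(e^{-tS})=L_d(t)$ and $E(\sigma^{-2}e^{-tS})=(d/a)L_{d+2}(t)$. Consequently:*

(i) *The $j$th cumulant of $S-1$ is*

$$
\kappa_j=2^{j-1}(j-1)!\,\big[rh^j+d\{(h+\theta)^j-h^j\}\big].
$$

*In particular, (5) holds.*

(ii) *With all integrals taken over $(0,\infty)$,*

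$$
E(R)=\int L_d,\qquad c=\frac{\int L_d}{\int L_{d+2}},\qquad
E(\log R)=\int\frac{L_d(t)-e^{-t}}t\,dt .
$$

(iii) *If $b_{\setminus k}=0$, then*

$$
E(R)=(2h)^{-r/2}e^{1/(2h)}\,\Gamma\Big(1-\frac r2,\frac1{2h}\Big),
\qquad\text{where }\ \Gamma(\alpha,z)=\int_z^\infty u^{\alpha-1}e^{-u}\,du .
$$

*Proof.* Let $W=a/\sigma^2\sim\chi_d^2$. In suitable orthonormal coordinates on the range of $P-P_k$, (1) reads

$$
S=1+(\sqrt{\theta W}+\sqrt h\,Z_1)^2+h(Z_2^2+\dots+Z_r^2).
$$

Completing the square in the normal integrals gives

$$
E(e^{-tS}\mid W)=e^{-t}(1+2ht)^{-r/2}e^{-sW},\qquad s=\frac{\theta t}{1+2ht}.
$$

The two transforms follow from $E(e^{-sW})=(1+2s)^{-d/2}$ and $E(We^{-sW})=d(1+2s)^{-d/2-1}$.

All moments of $S$ are finite, so expanding $\log L_d$ at zero gives (i). For (ii), apply Tonelli's theorem to $1/S=\int e^{-tS}dt$ and $\log S=\int(e^{-t}-e^{-tS})\,dt/t$. For (iii), put $\theta=0$ and substitute $u=t+1/(2h)$ in $\int L_d$. ∎

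**Proof of Proposition 3.** Equations (6) and (7) are (3) and (4) with

$$
\varepsilon_1=\mu E(R)-1,\qquad \varepsilon_2=E(\log R)-\log E(R)+w/2,\qquad w=v/\mu^2 .
$$

Only the three bounds need proof.

For $c$, note that $L_{d+2}\le L_d\le(1+2\theta t)L_{d+2}$. Since $R\le1$,

$$
\int tL_{d+2}(t)\,dt=\frac adE(\sigma^{-2}R^2)\le\frac adE(\sigma^{-2}R)=\int L_{d+2}.
$$

Hence $1\le c\le1+2\theta$.

Next let $\Delta=S/\mu-1$, so that $E(\Delta)=0$, $E(\Delta^2)=w$ and $1+\Delta\ge1/\mu$. We have the identities

$$
\mu R=1-\Delta+\frac{\Delta^2}{1+\Delta},\qquad
\log(\mu R)=-\Delta+\frac{\Delta^2}2-\int_0^\Delta\frac{x^2}{1+x}\,dx .
$$

Taking expectations and writing $\rho=\mu E|\Delta|^3$ gives

$$
0\le\varepsilon_1\le\mu w=v/\mu,\qquad|\varepsilon_1-w|\le\rho,\qquad|E\log(\mu R)-w/2|\le\rho/3 .
$$

Integrating $x/(1+x)\le\sqrt x/2$ gives $0\le w-\log(1+w)\le w^{3/2}/3\le\rho/3$. Therefore $|\log(1+\varepsilon_1)-w|\le4\rho/3$, and

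$$
|\varepsilon_2|=\big|\{E\log(\mu R)-w/2\}-\{\log(1+\varepsilon_1)-w\}\big|\le5\rho/3 .
$$

Finally, Lemma A.1(i) gives $\kappa_4\le48(h+\theta)^2v$ and, since $r\ge1$, $v\ge2d_0(h+\theta)^2$. Thus

$$
E(S-\mu)^4=\kappa_4+3v^2\le27v^2/d_0 .
$$

By the Cauchy–Schwarz inequality, $\rho\le\mu^{-2}(27v^3/d_0)^{1/2}$. The bound on $\varepsilon_2$ follows because $5\sqrt{27}/3<9$. ∎
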